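# A short convergence proof for a parallel splitting ALM-based algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and He proposed a fully parallel splitting of the augmented Lagrangian method (ALM), followed by a correction step, for $m$-block separable convex programs with linear equality constraints. Assuming that the coefficient matrices have full column rank and that the Lagrangian has a saddle point, they proved that the iterates converge to a saddle point for every regularization factor $\tau>(m-4)/4$ and every step size $\alpha\in(0,1)$. We give a shorter proof of this theorem at full strength. In an explicit norm, whose square is a sum of two squares, the iteration with unit step size consists of three isometries and one reflected proximal step. It is therefore nonexpansive, and the algorithm averages it with the identity. The proof needs neither a primal-dual variational inequality nor the auxiliary block matrices of the prediction-correction framework.

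**Keywords** Convex programming · Augmented Lagrangian method · Jacobian decomposition · Nonexpansive mapping · Reflection

**Mathematics Subject Classification (2010)** 90C25 · 47H09 · 65K05

## 1 Introduction

We consider the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \mathcal Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_m\Big\}.\tag{1.1}$$

Each $\mathcal X_i\subset\Re^{n_i}$ is closed and convex. Each $\theta_i:\Re^{n_i}\to\Re\cup\{+\infty\}$ is closed, convex and finite at some point of $\mathcal X_i$. Each $A_i\in\Re^{l\times n_i}$ has full column rank, $b\in\Re^l$, and $n=\sum_i n_i$. We assume that the set of saddle points of the Lagrangian,

$$\Omega^*=\Big\{(x^*,\lambda^*)\ \Big|\ \mathcal Ax^*=b,\ \ x^*\in\arg\min\{\theta(x)-(\lambda^*)^T\mathcal Ax\mid x\in\mathcal X\}\Big\},\tag{1.2}$$

is nonempty. This is the set that [16, (2.4)] describes by a variational inequality, as one sees by varying $x$ and $\lambda$ separately there.

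When the ALM [7,15] is applied to (1.1), its quadratic penalty couples the blocks. Minimizing over the blocks in parallel removes the coupling, but the resulting scheme can diverge [4]. Convergence can be restored by damping the update [4] or by adding proximal terms [5]. Xu and He [16] combined small proximal terms with a linear correction. Fix $\beta>0$ and $\tau>(m-4)/4$. From $w^k=(x^k,\lambda^k)$, their method computes the predictor $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ by

$$\left\{\begin{aligned}\tilde x_i^k&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-b\Big\|^2\\&\hspace{6em}+\frac{\tau\beta}2\|A_i(x_i-x_i^k)\|^2\Big\},\qquad i=1,\dots,m,\\ \tilde\lambda^k&=\lambda^k-\beta(\mathcal Ax^k-b).\end{aligned}\right.\tag{1.3}$$

It then sets

$$w^{k+1}=w^k-\alpha M(w^k-\tilde w^k),\qquad\alpha\in(0,1),\tag{1.4}$$

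where the matrix $M$ of [16, (2.11)] acts on $d=(d_x,d_\lambda)$, $d_x=(d_1,\dots,d_m)$, by

$$\begin{aligned}(Md)_i&=\frac{(A_i^TA_i)^{-1}A_i^T}{1+\tau}\Big[(2\tau+1)A_id_i-\sum_{j\ne i}A_jd_j+\frac1\beta d_\lambda\Big],\\(Md)_\lambda&=2d_\lambda-\beta\mathcal Ad_x.\end{aligned}\tag{1.5}$$

Their main result [16, Theorem 1] is that $w^k$ converges to a point of $\Omega^*$.

The proof in [16] first derives a variational inequality for $\tilde w^k$ involving an asymmetric block matrix $Q$. It then uses the positive definiteness of $S=Q^T+Q$ and the identity $M=Q^{-T}S$ to obtain a contraction in the norm of $H=QS^{-1}Q^T$. Finally, it passes to the limit in the variational inequality. The theorem can also be deduced from the prediction-correction framework of He and Yuan [6, Sect. 3.3], or from the asymmetric splitting of Latafat and Patrinos [10, Theorem 3.1]. Both routes require the same matrices to be identified and checked, in addition to the proof of the general result.

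The purpose of this paper is to prove the theorem without that apparatus. Our argument rests on one orthogonality relation (Lemma 2), which allows us to follow a single norm through the iteration, one assignment at a time (Lemma 4). The only fact quoted without proof is the existence and optimality condition of a proximal point.

Several ingredients are borrowed. Composing reflections is the classical way to analyze the Douglas–Rachford method [11], and other primal-dual methods have been factored into affine and proximal maps [3,14]. The closing averaging argument is the Krasnosel'skiĭ–Mann argument [9,12]. Our norm is a reweighted form of the energy conserved by alternating gradient descent-ascent [1], and the reflection in Lemma 2 is of a kind familiar from Coxeter groups [8]. We have not found the resulting factorization of (1.3)–(1.4) in the literature.

Sect. 2 introduces the norm. Sect. 3 writes the algorithm as a fixed point iteration, Sect. 4 proves convergence, and Sect. 5 concludes.

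## 2 Preliminaries

Dividing $\theta$ and $\lambda$ by $\beta$ turns (1.3)–(1.5) into the same scheme with $\beta=1$, and it maps saddle points to saddle points. We therefore take $\beta=1$ from now on.

### 2.1 An inner product adapted to (1.3)

Since $1+\tau>m/4>0$ and each $A_i$ has full column rank, we may equip $\Re^n$ with the inner product

$$\langle x,x'\rangle=(1+\tau)\sum_{i=1}^m(A_ix_i)^T(A_ix_i'),\qquad|x|^2=\langle x,x\rangle.$$

The adjoint of $\mathcal A$, defined by $\langle\mathcal A^*\lambda,x\rangle=\lambda^T\mathcal Ax$, has blocks

$$(\mathcal A^*\lambda)_i=\frac1{1+\tau}(A_i^TA_i)^{-1}A_i^T\lambda.$$

Thus $(1+\tau)\mathcal A\mathcal A^*$ is a sum of $m$ orthogonal projectors. Because $m/(1+\tau)<4$, we get

$$D:=4I-\mathcal A\mathcal A^*\succ0.\tag{2.1}$$

### 2.2 A proximal characterization of (1.2)

We recall the standard properties of the proximal map; see [13] or [2, Chapter 12].

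**Lemma 1** *For every $v\in\Re^n$, the function $\theta(x)+\frac12|x-v|^2$ has a unique minimizer $J(v)$ over $\mathcal X$. It is the unique $u\in\mathcal X$ such that*

$$\theta(x)\ge\theta(u)+\langle v-u,\,x-u\rangle,\qquad\forall\,x\in\mathcal X.\tag{2.2}$$

*Consequently, the map $v\mapsto v-2J(v)$ is nonexpansive for $|\cdot|$.*

For the last assertion, let $u=J(v)$ and $u'=J(v')$. Adding the two instances of (2.2) gives $|u-u'|^2\le\langle v-v',u-u'\rangle$, which is the inequality $|(v-v')-2(u-u')|^2\le|v-v'|^2$.

Comparing (2.2) with (1.2), we also see that

$$(x,\lambda)\in\Omega^*\iff\mathcal Ax=b\ \text{ and }\ x=J(x+\mathcal A^*\lambda).\tag{2.3}$$

### 2.3 A norm and a reflection

By (2.1), the formula

$$N(x,\lambda)^2=|x|^2+(2\lambda-\mathcal Ax)^TD^{-1}(2\lambda-\mathcal Ax)\tag{2.4}$$

defines a norm on $\Re^n\times\Re^l$ that comes from an inner product.

**Lemma 2** *For all $x$ and $\lambda$, we have $N(\mathcal A^*\lambda-x,\lambda)=N(x,\lambda)$.*

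*Proof* The two vectors have sum $(\mathcal A^*\lambda,2\lambda)$ and a difference of the form $(e,0)$. The inner product of this sum and this difference is

$$\langle\mathcal A^*\lambda,e\rangle+(D\lambda)^TD^{-1}(-\mathcal Ae)=0.$$

Hence the two vectors have the same norm. $\square$

## 3 The algorithm as a fixed point iteration

For $w=(x,\lambda)$, define $Tw=(x^+,\lambda^+)$ by

$$\begin{aligned}\tilde\lambda&=\lambda-(\mathcal Ax-b),&\qquad v&=x+\mathcal A^*\tilde\lambda,\qquad\tilde x=J(v),\\ \lambda^+&=\tilde\lambda-(\mathcal A\tilde x-b),&\qquad x^+&=\mathcal A^*\lambda^+-(v-2\tilde x).\end{aligned}\tag{3.1}$$

With the residuals $r=\mathcal Ax-b$ and $\tilde r=\mathcal A\tilde x-b$, this reads

$$w-Tw=\big(2(x-\tilde x)+\mathcal A^*\tilde r,\ \ r+\tilde r\big).\tag{3.2}$$

**Lemma 3** *The method (1.3)–(1.4) is the iteration $w^{k+1}=(1-\alpha)w^k+\alpha Tw^k$, and $\Omega^*$ is the set of fixed points of $T$.*

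*Proof* Up to a constant, the $i$-th objective in (1.3) is

$$\theta_i(x_i)-(\tilde\lambda^k)^TA_ix_i+\frac{1+\tau}2\|A_i(x_i-x_i^k)\|^2.$$

These objectives add up to $\theta(x)+\frac12|x-x^k-\mathcal A^*\tilde\lambda^k|^2$ plus a constant. So the predictor is the pair $(\tilde x,\tilde\lambda)$ in (3.1) for $w=w^k$. For $d=w-\tilde w$ we have $d_\lambda=r$ and $\mathcal Ad_x=r-\tilde r$. Therefore (1.5) and (3.2) give

$$Md=\big(2d_x+\mathcal A^*(d_\lambda-\mathcal Ad_x),\ \ 2d_\lambda-\mathcal Ad_x\big)=w-Tw,$$

which proves the first assertion.

If $w\in\Omega^*$, then $r=0$, $\tilde x=x$ and $\tilde r=0$ by (2.3), so $Tw=w$. Conversely, let $Tw=w$. The second component of (3.2) gives $r=-\tilde r$. Applying $\mathcal A$ to the first gives $0=2(r-\tilde r)+\mathcal A\mathcal A^*\tilde r=-D\tilde r$. Thus $r=\tilde r=0$ and $x=\tilde x=J(x+\mathcal A^*\lambda)$, so $w\in\Omega^*$. $\square$

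## 4 Convergence

The next lemma is the heart of the proof, and the theorem follows from it by averaging.

**Lemma 4** *The map $T$ is nonexpansive for the norm $N$.*

*Proof* Run (3.1) from two inputs, and let each letter denote the difference of its two values. The linear relations in (3.1) then hold with $b=0$, and $|v-2\tilde x|\le|v|$ by Lemma 1. Hence

$$\begin{aligned}N(x^+,\lambda^+)&=N(v-2\tilde x,\lambda^+)&&\text{by Lemma 2,}\\&\le N(v,\tilde\lambda)&&\text{by (2.4), since }2\lambda^+-\mathcal A(v-2\tilde x)=2\tilde\lambda-\mathcal Av,\\&=N(-x,\tilde\lambda)&&\text{by Lemma 2,}\\&=N(x,\lambda)&&\text{by (2.4), since }2\tilde\lambda+\mathcal Ax=2\lambda-\mathcal Ax.\qquad\square\end{aligned}$$

**Theorem 1** (Xu and He [16]) *Suppose that (1.1) satisfies the assumptions of Sect. 1; in particular, each $A_i$ has full column rank and $\Omega^*\ne\emptyset$. Let $\beta>0$, $\tau>(m-4)/4$ and $\alpha\in(0,1)$. Then, for any $w^0\in\Re^n\times\Re^l$, the sequence $\{w^k\}$ generated by (1.3)–(1.4) converges to a point of $\Omega^*$.*

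*Proof* Let $w^*\in\Omega^*$, so that $Tw^*=w^*$. Expanding the square and using Lemmas 3 and 4, we obtain

$$\begin{aligned}N(w^{k+1}-w^*)^2&=(1-\alpha)N(w^k-w^*)^2+\alpha N(Tw^k-w^*)^2-\alpha(1-\alpha)N(w^k-Tw^k)^2\\&\le N(w^k-w^*)^2-\alpha(1-\alpha)N(w^k-Tw^k)^2.\end{aligned}\tag{4.1}$$

So $\{w^k\}$ is bounded and $w^k-Tw^k\to0$. Let $w^\infty$ be a cluster point. Since $T$ is continuous, $Tw^\infty=w^\infty$, that is, $w^\infty\in\Omega^*$. By (4.1) with $w^*=w^\infty$, the sequence $N(w^k-w^\infty)$ is nonincreasing. It has a subsequence tending to zero, and hence $w^k\to w^\infty$. $\square$

*Remark 1* For $\beta=1$, a Schur complement computation gives $2\|w\|_H^2=N(\mathcal A^*\lambda-x,\lambda)^2=N(w)^2$, with $H$ as in [16]. The quantity that decreases in (4.1) is thus the one found by Xu and He. The simplification comes from the form (2.4), in which each part of the iteration can be checked separately. The proof above does not use this comparison.

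*Remark 2* The practical scheme [16, (3.7)] updates vectors $u_i\in\Re^l$ that stand for $A_ix_i$. It is (1.3)–(1.4) applied to the equivalent model with identity coefficient matrices, sets $A_i\mathcal X_i$ and functions $u_i\mapsto\theta_i((A_i^TA_i)^{-1}A_i^Tu_i)$. This model satisfies our assumptions, so Theorem 1 covers that scheme as well.

## 5 Conclusions

In the norm (2.4), the parallel splitting method of Xu and He averages the identity with a composition of three isometries and one reflected proximal step. For full column rank matrices and a nonempty set of saddle points, this proves convergence on the whole range $\tau>(m-4)/4$, $\alpha\in(0,1)$. The bound on $\tau$ enters through $4I-\mathcal A\mathcal A^*\succ0$, and the bound on $\alpha$ enters through the averaging.
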